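# UNIFORM DIFFERENTIABILITY AND ROTUNDITY OF CONVEX FUNCTIONALS UP TO THE BOUNDARY

Claude

*Autonomous unpublished manuscript*

**Abstract:** The duality between uniform differentiability of a continuous convex functional and uniform rotundity of its conjugate is extended to the whole of a bounded open convex domain in a Banach space. Rotundity is taken on the range of the derivative, and Gâteaux differentiability in a strict sense. A functional with these properties has a uniformly Gâteaux (Fréchet) differentiable convex extension to the whole space exactly when this range has uniform Eberlein weak* closure (is relatively super weakly compact).

**Key words:** Convex functions, uniform differentiability, conjugate functionals, uniform Eberlein compacta, super weak compactness.

**AMS:** 46G05, 46B20, 46B50, 52A41

Ho Duc Viet [1, Theorem 2], building on Asplund and Rockafellar [2], proved the following. If a set $N$ has positive distance from the boundary of the domain of a continuous convex functional $f$, then $f$ is uniformly Gâteaux (Fréchet) differentiable on $N$ if and only if $f^*$ is $w^*$- (norm-) uniformly rotund in the direction $N$. We go beyond this theorem in two respects. Theorem 1 derives rotundity on $f'(N)$ for a bounded set $N$ which may approach the boundary; in the Gâteaux case it needs strict differentiability and bounded $f'(N)$. Theorem 2 gives the equivalence for the whole of a bounded domain. Theorem 3 determines, for bounded $N$ and $f'(N)$ in an arbitrary Banach space, when rotundity in the direction $N$ can be upgraded to uniform convexity at all points, by changing $f^*$ outside $f'(N)$.

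For functionals on the whole space the duality is known in quantitative form [3, 4]. Drori [5] showed that its usual quadratic form fails on a half-plane, and Lipschitz derivatives on open convex sets are studied further in [6]. The closest results are due to Azagra and Mudarra. They proved the counterpart of Theorem 2, together with a $C^1$ extension theorem, for compact convex bodies in $R^n$ [7, Lemma 2.1 and Theorem 1.7], and an extension theorem of the Fréchet type for bounded subsets of a Hilbert space [8]. Extensions with a prescribed modulus in superreflexive spaces are constructed in [9, 10]. In contrast, we assume nothing about the space and the condition in Theorem 3 concerns only the given functional. We know of no earlier version of the Gâteaux case of our theorems.

In what follows $X$ is a real Banach space, $M\subset X$ is a nonempty open convex set, and $f:M\to R$ is continuous and convex. (Replacing the domain in [1] by its interior does not change the conjugate.) We put
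$$f^*(v)=\sup_{x\in M}[\langle x,v\rangle-f(x)],\qquad M^*=\{v\in X^*:f^*(v)<\infty\},$$
$$\Delta(x,v)=f(x)+f^*(v)-\langle x,v\rangle\ge0\qquad(x\in M,\ v\in M^*).$$
Thus $\Delta(x,v)=0$ means $v\in\partial f(x)$, and
$$\Delta(x,v)=f(x)-f(y)-\langle x-y,v\rangle\quad\text{if } v\in\partial f(y).\tag{1}$$
If $u\in\partial f(x)$, then $\Delta(x,v)=f^*(v)-f^*(u)-\langle x,v-u\rangle$, and for all $y\in M$, $v\in M^*$
$$\Delta(x,v)+\Delta(y,u)=\langle y-x,v-u\rangle+\Delta(y,v).\tag{2}$$

The Gâteaux and Fréchet cases are treated together. By a *test seminorm* $p$ we mean any of the seminorms $p(v)=|\langle h,v\rangle|$, $\|h\|\le1$, in the first case, and the norm of $X^*$ in the second.

**Definition.** Let $N\subset M$ and $P\subset M^*$. We call $f^*$ *$w^*$- (norm-) uniformly rotund relative to $P$ in the direction $N$* if for each test seminorm $p$ and each $\varepsilon>0$ there is $\delta>0$ such that
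$$x\in N,\quad u\in\partial f(x),\quad v\in P,\quad \Delta(x,v)<\delta\quad\Longrightarrow\quad p(v-u)\le\varepsilon .$$

The notion of [1] is the case $P=M^*$. It never holds when $N$ approaches the boundary. Indeed, let $x_n\in N$, $y_n\notin M$, $d_n=\|x_n-y_n\|\to0$ and $u_n\in\partial f(x_n)$. Choose $e_n\in X^*$ of norm one separating $y_n$ from $M$, so that $\langle y-x_n,e_n\rangle\le d_n$ on $M$. Then $\Delta(x_n,u_n+d_n^{-1/2}e_n)\le d_n^{1/2}$, while the unbounded sequence $d_n^{-1/2}e_n$ is not $w^*$-null. We therefore take for $P$ the range of the derivative.

**Definition.** Let $f$ be Gâteaux differentiable at each point of $N\subset M$. We say that, on $N$, the functional $f$ is

- *uniformly Fréchet differentiable* if for each $\varepsilon>0$ there is $\delta>0$ with $\Delta(y,f'(x))\le\varepsilon\|y-x\|$ whenever $x\in N$, $y\in M$, $\|y-x\|\le\delta$;
- *uniformly Gâteaux differentiable* if for each $h\in X$ and $\varepsilon>0$ there is $\delta>0$ with $\Delta(x+th,f'(x))\le\varepsilon|t|$ whenever $x\in N$, $|t|\le\delta$, $x+th\in M$;
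- *strictly uniformly Gâteaux differentiable* if for each $h\in X$ and $\varepsilon>0$ there is $\delta>0$ with $|\langle h,v-f'(x)\rangle|\le\varepsilon$ whenever $x\in N$, $y\in M$, $\|y-x\|\le\delta$, $v\in\partial f(y)$.

For $N=M$ the last condition says that $f'$ is norm to weak* uniformly continuous. It always implies the second one. The two agree if $f$ is $L$-Lipschitz and $N$ has positive distance from $X\setminus M$ (or $M=X$), because for small $|t|$ and $\|y-x\|$
$$t\langle h,v\rangle\le f(y+th)-f(y)\le f(x+th)-f(x)+2L\|y-x\|\qquad(v\in\partial f(y)).\tag{3}$$

**Theorem 1.** *Let $N$ be any nonempty bounded subset of $M$.*

*(a) If $f$ is uniformly Fréchet differentiable on $N$, then $f^*$ is norm-uniformly rotund relative to $f'(N)$ in the direction $N$. If moreover $\Delta(y,f'(x))\le L\|y-x\|^{1+\alpha}$ for all $x\in N$, $y\in M$, where $0<\alpha\le1$, then with $\theta=\alpha/(1+\alpha)$*
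$$\|f'(y)-f'(x)\|\le C\,\Delta(x,f'(y))^{\theta^2}\qquad(x,y\in N).$$
*The constant $C$ depends only on $L$, $\alpha$, the radius of a closed ball $E\subset M$ and the diameter of $N\cup E$.*

*(b) If $f$ is strictly uniformly Gâteaux differentiable on $N$ and $f'(N)$ is bounded, then $f^*$ is $w^*$-uniformly rotund relative to $f'(N)$ in the direction $N$.*

In (b) the directions leading from the points of $N$ into $M$ vary with the point, and the hypothesis gives no uniform control of $f$ along them. The following lemma overcomes this by working on many scales at once. Its starting point is the fact, used in [7], that $f'$ is constant along a segment on which $f$ is affine.

**Lemma 1.** *Let $E\subset M$ be the closed ball with centre $z$ and radius $r>0$. Let $x,y\in M$, $u\in\partial f(x)$, $v\in\partial f(y)$, $\|h\|\le1$, $0<\tau\le\frac12$ and $D\ge\operatorname{diam}(\{x,y\}\cup E)$. Suppose that $|\langle h,w-u\rangle|\le\eta$ for all subgradients $w$ at points of $M$ within distance $2\tau D$ of $x$, and that the same holds with $y,v$ in place of $x,u$. Then for every integer $n\ge1$*
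$$|\langle h,u-v\rangle|\le2\eta+\frac{\Delta(z,v)+2\tau^{-n-1}\Delta(x,v)}{nr}.$$

**Proof.** Put $a=\langle h,u-v\rangle$, $\delta=\Delta(x,v)$ and $\varphi=\Delta(\cdot,v)$. The functional $\varphi$ is convex and nonnegative, $\partial\varphi=\partial f-v$, and $\varphi\le\delta$ on $[x,y]$. Let $\bar x=(1-\tau)x+\tau y$ and $\bar y=(1-\tau)y+\tau x$. For $0<\rho\le\tau$ and $\zeta\in E$ define
$$A(\rho,\zeta)=\rho^{-1}\varphi((1-\rho)\bar x+\rho\zeta),\qquad B(\rho,\zeta)=\rho^{-1}\varphi((1-\rho)\bar y+\rho\zeta).$$
The two arguments of $\varphi$ lie within $2\tau D$ of $x$ and of $y$ respectively. The subgradient inequality therefore gives, for $|t|\le r$,
$$|A(\rho,z+th)-A(\rho,z)-ta|\le\eta r,\qquad|B(\rho,z+th)-B(\rho,z)|\le\eta r.\tag{4}$$

Next we write
$$(1-\tau\rho)\bar x+\tau\rho\zeta=\tau[(1-\rho)\bar y+\rho\zeta]+(1-\tau)m,$$
where $(1-\tau)m=(1-\tau\rho)\bar x-\tau(1-\rho)\bar y$. In this expression $x$ and $y$ have the coefficients
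$$(1-\tau\rho)(1-\tau)-\tau^2(1-\rho)\quad\text{and}\quad\tau[(1-\tau\rho)-(1-\rho)(1-\tau)].$$
They are nonnegative and their sum is $1-\tau$, so $m\in[x,y]$. By convexity, and by the symmetric argument,
$$A(\tau\rho,\zeta)\le B(\rho,\zeta)+\frac{\delta}{\tau\rho},\qquad B(\tau\rho,\zeta)\le A(\rho,\zeta)+\frac{\delta}{\tau\rho}.$$

Take $\zeta=z+rh$ in the first inequality and $\zeta=z-rh$ in the second, and apply (4). For $\mu_k=\max\{A(\tau^k,z),B(\tau^k,z)\}$ we obtain
$$\mu_{k+1}\le\mu_k-r(a-2\eta)+\delta\tau^{-k-1}\qquad(k\ge1).$$
Also $\mu_1\le\varphi(z)+\delta/\tau$ by convexity. Hence
$$0\le\mu_{n+1}\le\varphi(z)-nr(a-2\eta)+2\delta\tau^{-n-1}.$$
This is the required bound for $a$. Replacing $h$ by $-h$ gives it for $-a$.

**Proof of Theorem 1.** Fix a closed ball $E\subset M$ with centre $z$ and radius $r>0$, and let $D=\operatorname{diam}(N\cup E)$.

(a) Put
$$\sigma(t)=\sup\{\Delta(y,f'(x)):x\in N,\ y\in M,\ \|y-x\|\le t\},\qquad\kappa(\delta)=\inf_{0<t\le1}\frac{\delta+\sigma(tD)}{t}.$$
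Since $\sigma(t)=o(t)$, the function $\kappa$ is finite, nondecreasing, and tends to $0$ as $\delta\to0$. Let $x\in N$, $u=f'(x)$, $v\in M^*$ and $\zeta\in N\cup E$. Applying (2) at the point $x+t(\zeta-x)$ we get
$$\langle\zeta-x,v-u\rangle\le\kappa(\Delta(x,v)).\tag{5}$$

Now let $v=f'(y)$ with $y\in N$, and let $\delta=\Delta(x,v)$. By (2) and (5),
$$0\le\Delta(y,u)\le\langle y-x,v-u\rangle\le\kappa(\delta).$$
For $\|h\|\le1$, two further applications of (5) give
$$\langle z+rh-x,v-u\rangle\le\kappa(\delta),\qquad\langle z-rh-y,u-v\rangle\le\kappa(\kappa(\delta)).$$
We add these and discard the nonnegative term $\langle y-x,v-u\rangle$. It follows that
$$2r\|v-u\|\le\kappa(\delta)+\kappa(\kappa(\delta)),$$
which proves the rotundity.

Under the additional hypothesis put $\Lambda=LD^{1+\alpha}$. Then $\delta\le\Lambda$ and $\kappa(\delta)\le2\Lambda$. The choice $t=\min\{1,(s/\Lambda)^{1/(1+\alpha)}\}$ shows that $\kappa(s)\le cs^\theta$ on $[0,2\Lambda]$, where $c$ depends only on $\Lambda$ and $\alpha$. The estimate follows.

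(b) Fix $w\in\partial f(z)$. By (2), $\Delta(z,f'(y))\le\langle y-z,f'(y)-w\rangle$, so these numbers have an upper bound $\Lambda$ for $y\in N$. Let $\|h\|\le1$ and $\varepsilon>0$. Choose $\tau$ so that the hypothesis of Lemma 1 holds with $\eta=\varepsilon/4$ for all $x,y\in N$. Then choose $n$ with $\Lambda\le nr\varepsilon/4$, and put $\delta=nr\varepsilon\tau^{n+1}/8$. By Lemma 1, $\Delta(x,f'(y))<\delta$ implies $|\langle h,f'(y)-f'(x)\rangle|\le\varepsilon$. The theorem is proved.

For $N=M$ we recover an equivalence.

**Theorem 2.** *Let $M$ be bounded. The following are equivalent.*

*(i) $f$ is strictly uniformly Gâteaux (uniformly Fréchet) differentiable on $M$.*

*(ii) $f^*$ is $w^*$- (norm-) uniformly rotund relative to $\partial f(M)$ in the direction $M$.*

*(iii) $f$ extends to a Lipschitz convex functional on $X$ which is uniformly Gâteaux (Fréchet) differentiable on $M$.*

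**Proof.** (i)⇒(ii). In the Gâteaux case each function $\langle h,f'(\cdot)\rangle$ is uniformly continuous on the bounded convex set $M$, hence bounded. So $f'(M)$ is bounded by the Banach–Steinhaus theorem. In both cases Theorem 1 applies.

(ii)⇒(iii). Taking $v\in\partial f(x)$ in the definition of rotundity, we see that $\partial f$ is single-valued. Hence $f$ is Gâteaux differentiable. There are $\delta_0,C>0$ such that
$$\Delta(x,f'(y))<\delta_0\ \Longrightarrow\ \|f'(y)-f'(x)\|\le C,$$
since otherwise (ii) would produce an unbounded $w^*$-null sequence.

Let $x,y\in M$ with $\|y-x\|\le\delta_0/(2C)$, and let $y_t=x+t(y-x)$. The function $\psi(t)=f(y_t)$ is convex and differentiable, hence of class $C^1$. Thus
$$d(t)=\Delta(x,f'(y_t))=\psi(0)-\psi(t)+t\psi'(t)$$
is continuous on $[0,1]$, and $d(0)=0$. By (2), $d(t)<\delta_0$ implies $d(t)\le\delta_0/2$. Consequently $d(1)<\delta_0$ and $\|f'(y)-f'(x)\|\le C$. As $M$ is bounded and convex, $L=\sup_M\|f'\|$ is finite.

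As in [7], consider the minimal extension
$$f_0(x)=\sup_{y\in M}[f(y)+\langle x-y,f'(y)\rangle],\qquad x\in X.$$
It is convex, $L$-Lipschitz and equal to $f$ on $M$. Let $\|h\|\le1$, and let $\delta$ correspond in (ii) to $\varepsilon$ and to a test seminorm dominating $|\langle h,\cdot\rangle|$. For $x\in M$ and $|t|\le\delta/(2L+1)$,
$$f_0(x+th)-f_0(x)-t\langle h,f'(x)\rangle=\sup_{y\in M}[t\langle h,f'(y)-f'(x)\rangle-\Delta(x,f'(y))]\le\varepsilon|t|,$$
because the terms with $\Delta(x,f'(y))\ge\delta$ are negative. In the Fréchet case $\delta$ does not depend on $h$.

(iii)⇒(i). The Fréchet case is immediate. In the Gâteaux case apply (3) to the extension. This finishes the proof.

The next two examples show that the estimates obtained above are of the right order. We write $a_+=\max\{a,0\}$.

**Example 1.** *The exponent $\theta^2$ in Theorem 1 is the best possible.* (Away from the boundary, (2) gives the exponent $\theta$.) Let $M=(-2,2)\times(0,2)$, $0<a\le\frac14$, $b=a^{1/\theta}$ and $\delta=b^{1/\theta}$. Put
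$$f(s,t)=\big(bs+a(t-\delta/2)+\delta\big)_+,\qquad x=(0,\delta/2),\quad y=(-1,\delta/2),\quad N=\{x,y\}.$$
Then $f'(x)=(b,a)$, $f'(y)=0$ and $\Delta(x,f'(y))=\delta=a^{1/\theta^2}$. At points $\zeta\in M$ at distance $\rho$ from $x$, respectively from $y$, we have
$$\Delta(\zeta,f'(x))\le(b\rho-\delta/2)_+\le2\rho^{1+\alpha},\qquad\Delta(\zeta,f'(y))\le(2a\rho-b/2)_+\le8\rho^{1+\alpha}.$$
So the hypothesis holds with $L=8$ for every $a$, and we may let $a\to0$.

**Example 2.** *The exponential factor in Lemma 1 is unavoidable.* Let $M=\{(s,t,\xi):|s|<2,\ |\xi|<t<1\}$, let $n\ge4$ be even, and put $f=\max_{0\le k\le n}l_k$, where
$$l_k=\frac{(-1)^k\xi-3kt}{n}+2^{-k}\big((-1)^ks-2\big).$$
This functional is $4$-Lipschitz. Suppose that $(-1)^ks<-\frac23$. Then $l_{k-1}-l_k\ge t/n+2^{-k}(3|s|-2)>0$ if $k\ge1$, and $l_1-l_0>2-5/n>0$ if $k=0$. Hence only even $k$ attain the maximum for $s>\frac23$, and only odd $k$ for $s<-\frac23$.

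Let $h=(0,0,1)$, $x=(1,t,0)$ and $y=(-1,t,0)$, with $t$ small. Then $f=l_n$ near $x$ and $f=l_{n-1}$ near $y$. The hypothesis of Lemma 1 holds with $\eta=0$ and with $\tau$ independent of $n$. Nevertheless $\langle h,f'(x)-f'(y)\rangle=2/n$, while $\Delta(x,f'(y))\le5\cdot2^{-n}$.

We now show that strictness and the boundedness of the sets cannot be omitted.

**Example 3.** *Theorem 1(b) is false without the word "strictly".* Let $M$ be the open unit ball of $\ell_1$. For $n\ge2$ put $\eta_n=1/(3n)$ and $\xi_n=(1-\eta_n^2)e_n$. Let
$$f(x)=\sup_{n\ge2}\big(x_n+\tfrac12x_1-1+\eta_n\big)_+,\qquad N=\{0,\xi_2,\xi_3,\dots\}.$$
Then $f$ vanishes near $0$ and is affine within distance $3\eta_n^2$ of $\xi_n$. If $\|h\|=1$ and $|h_n|\le\frac13$, then $\xi_n+th\in M$ forces $|t|<3\eta_n^2$. For a fixed $h$ this covers all but finitely many $n$, so $f$ is uniformly Gâteaux differentiable on $N$. But $\Delta(\xi_n,f'(0))=f(\xi_n)\to0$ and $\langle e_1,f'(\xi_n)-f'(0)\rangle=\frac12$.

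**Example 4.** *Theorems 1 and 2 fail for $N=M=R\times(0,1)$, even if $f'$ is bounded and Lipschitz.* The mechanism is that of [5], repeated on many scales. Let $\chi:R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. For $m=2,4,8,\dots$ put
$$a_m(s)=-m^{-1}\chi(s)\chi(e^m/s)\log s\quad(s>0),\qquad a_m(s)=0\quad(s\le0).$$
These functions have compact support, they and their first two derivatives are uniformly bounded, and $\int(a_m'^2+|a_m''|)=O(1/m)$. Let $a(s)=\sum_m a_m(s-s_m)$, with $s_m\to\infty$ chosen so that the supports are disjoint. Let $b''=a'^2+(-a'')_+$ and
$$f(s,t)=\tfrac12t^2+ta(s)+b(s).$$
On $M$ the Hessian of $f$ is bounded and positive semidefinite, and $f'$ is bounded. For $x=(s_m+1,1/m)$ and $y=(s_m+e^m,1/m)$ the second coordinate of $f'(x)-f'(y)$ equals $1$, whereas
$$\Delta(x,f'(y))=\int_1^{e^m}(s-1)\frac{2}{m^2s^2}\,ds\le\frac2m .$$

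The extension in Theorem 2(iii) need not be differentiable outside $M$. We turn to the question of when a better one exists.

**Definition.** Let $Q\subset X^*$ be $w^*$-compact and convex. For $G:Q\to R$ put $J_G(v,w)=G(v)+G(w)-2G(\frac{v+w}2)$. We denote by $U(Q)$ the class of bounded, $w^*$-lower semicontinuous, convex functionals $G$ on $Q$ which are *$w^*$- (norm-) uniformly convex*. This means that for each test seminorm $p$ and each $\varepsilon>0$ there is $\delta>0$ such that $J_G(v,w)<\delta$ implies $p(v-w)\le\varepsilon$.

A compact space is *uniform Eberlein* if it is homeomorphic to a weakly compact subset of a Hilbert space. A bounded subset of a Banach space is *relatively super weakly compact* if its ultrapowers are relatively weakly compact; if it is also weakly closed, it is *super weakly compact*.

**Theorem 3.** *Let $N\subset M$ be nonempty and bounded, and let $f$ be Gâteaux differentiable at each point of $N$. Suppose that $P=f'(N)$ is bounded, and let $K$ be its $w^*$-closed convex hull. The following are equivalent.*

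*(i) There is a continuous convex functional $g$ on $X$, uniformly Gâteaux (Fréchet) differentiable on all of $X$, with $g=f$ and $g'=f'$ on $N$.*

*(ii) There is $G\in U(K)$ such that $G=f^*$ on $P$ and $G(v)-G(f'(x))\ge\langle x,v-f'(x)\rangle$ for all $x\in N$, $v\in K$.*

*(iii) $f^*$ is $w^*$- (norm-) uniformly rotund relative to $P$ in the direction $N$, and the $w^*$-closure of $P$ is uniform Eberlein ($P$ is relatively super weakly compact).*

*If these conditions hold, $g$ can be chosen with $g'(X)\subset K$.*

The proof uses two lemmas and the following known results.

(A) (Šmulian; see [11, Section II.6].) A norm is uniformly Gâteaux smooth if and only if its dual norm is $w^*$-uniformly rotund. Equivalently, the square of the dual norm is $w^*$-uniformly convex on bounded sets.

(B) (Fabian, Godefroy and Zizler [12].) A Banach space has an equivalent uniformly Gâteaux smooth norm if and only if its dual ball is uniform Eberlein in the weak* topology. The space $C(S)$ has such a norm if and only if the compact space $S$ is uniform Eberlein.

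(C) (Raja [13]; see [14, Proposition 2.1].) A bounded closed convex subset of a Banach space is super weakly compact if and only if it carries a bounded norm-uniformly convex functional. The square of an equivalent norm can then be taken as this functional.

(D) (Tu [15]; see [14, Theorem 2.2].) The closed convex hull of a relatively super weakly compact set is super weakly compact.

**Lemma 2.** *Let $P\subset X^*$ be nonempty and bounded, and let $K$ be its $w^*$-closed convex hull. Then $U(K)\ne\emptyset$ if and only if the $w^*$-closure of $P$ is uniform Eberlein ($P$ is relatively super weakly compact). In this case $U(K-K)$ contains an even functional $\Theta$ with $0=\Theta(0)\le\Theta\le1$.*

**Proof.** We begin with a general observation. Let $Q$ be a compact convex set and $T:Q\to(X^*,w^*)$ a continuous affine map. Let $H$ be bounded, convex and lower semicontinuous on $Q$. Suppose that for each test seminorm $p$ we have $p(T\mu-T\nu)\to0$ as $J_H(\mu,\nu)\to0$. Then
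$$H_T(w)=\min\{H(\mu):T\mu=w\}$$
belongs to $U(TQ)$. Indeed, its sublevel sets are images of compact sets, and $J_{H_T}(T\mu,T\nu)\ge J_H(\mu,\nu)$ when $\mu,\nu$ are minimizers.

Given $G\in U(K)$, apply this with $Q=K\times K$, $H(v,w)=G(v)+G(w)$ and $T(v,w)=v-w$. We get an even member of $U(K-K)$. It attains its minimum at $0$, and after normalization it is the required $\Theta$.

Consider the Fréchet case. If $U(K)\neq\emptyset$, then $K$ is super weakly compact by (C). Conversely, let $P$ be relatively super weakly compact. By (D) its norm-closed convex hull is super weakly compact, and in particular weakly compact. Hence this hull equals $K$, and the weak and weak* topologies agree on it. The squared norm given by (C) then belongs to $U(K)$.

Consider the Gâteaux case, and let $S$ be the $w^*$-closure of $P$. If $S$ is uniform Eberlein, then (A) and (B) give an equivalent dual norm on $C(S)^*$ whose square $H$ is $w^*$-uniformly convex on bounded sets. Apply the observation to the set $Q$ of Radon probability measures on $S$ and the barycentre map $T$. Since $TQ=K$, we get $U(K)\ne\emptyset$.

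Conversely, suppose that $U(K)\neq\emptyset$. Put $Z=K-K$ and take $\Theta$ as above. Let $Y$ be the closure in $C(Z)$ of the space of functions $\langle h,\cdot\rangle$, $h\in X$. By the Hahn–Banach theorem, evaluation identifies $Z$ affinely and $w^*$-homeomorphically with the unit ball of $Y^*$. Put
$$H=\Theta+\|\cdot\|_{Y^*},\qquad W=\{w\in Z:H(w)\le\tfrac12\}.$$
The set $W$ is $w^*$-compact, convex and symmetric, and $\frac14Z\subset W\subset\frac12Z$. So it is the dual ball of an equivalent norm on $Y$.

Let $v,w\in W$ and $|\langle h,v-w\rangle|>\varepsilon$. Then $J_\Theta(v,w)\ge\delta$ for some $\delta=\delta(h,\varepsilon)\in(0,1]$. The midpoint $m$ of $v$ and $w$ satisfies $H(m)\le\frac12-\frac\delta2$ and $2m\in Z$. For $\lambda=\delta/4$ we obtain
$$H((1+\lambda)m)\le(1-\lambda)H(m)+\lambda H(2m)\le H(m)+2\lambda\le\tfrac12,$$
that is, $(1+\lambda)m\in W$. The functions $\langle h,\cdot\rangle$ are dense in $Y$, so the new dual norm is $w^*$-uniformly rotund. By (A) and (B), $Z$ is uniform Eberlein. So is $S$, since a translate of $S$ is a closed subset of $Z$.

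The second lemma makes a uniformly convex functional arbitrarily flat at the origin. The series in its proof is in the spirit of Asplund's averaging of norms [16].

**Lemma 3.** *Let $Z\subset X^*$ be $w^*$-compact and convex, $0\in Z$, and let $\Theta\in U(Z)$ satisfy $0=\Theta(0)\le\Theta\le1$. Let $Z\supset Z_1\supset Z_2\supset\cdots$ be $w^*$-compact convex sets containing $0$, with $\sup_{Z_k}p\to0$ for each test seminorm $p$. Then there is $\Psi\in U(Z)$ such that $0\le\Psi\le\frac12$ on $Z$ and $\Psi\le2^{-k-1}$ on $Z_k$ for every $k$.*

**Proof.** For $w\in Z$ put
$$\Psi_k(w)=\min\{\Theta(w-l):l\in Z_k,\ w-l\in Z\},\qquad\Psi=\sum_{k\ge1}2^{-k-1}\Psi_k .$$
Each $\Psi_k$ is convex, takes values in $[0,1]$ and vanishes on $Z_k$. Its sublevel sets $Z\cap(\{\Theta\le c\}+Z_k)$ are $w^*$-compact. Hence $\Psi$ is convex and $w^*$-lower semicontinuous. It has the stated bounds, because $\Psi_1,\dots,\Psi_k$ vanish on $Z_k$.

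Given $p$ and $\varepsilon$, choose $k$ with $\sup_{Z_k}p\le\varepsilon/3$, and let $\delta$ correspond to $p$ and $\varepsilon/3$ for $\Theta$. Suppose that $J_\Psi(w_1,w_2)<2^{-k-1}\delta$, and let $l_1,l_2$ be minimizers for $\Psi_k(w_1),\Psi_k(w_2)$. Then
$$J_\Theta(w_1-l_1,w_2-l_2)\le J_{\Psi_k}(w_1,w_2)<\delta,$$
and so $p(w_1-w_2)\le\varepsilon/3+p(l_1)+p(l_2)\le\varepsilon$.

**Proof of Theorem 3.** Note first that $f$ is bounded on $N$. It lies above a continuous affine functional, and $f(x)\le f(z)+\langle x-z,f'(x)\rangle$ for $x\in N$ and a fixed $z\in M$.

(iii)⇒(ii). Put $Z=K-K$, and let $Z_k$ be the $w^*$-closed convex hull of
$$\{f'(y)-f'(x):x,y\in N,\ \Delta(x,f'(y))\le2^{-k}\}.$$
Test seminorms are convex and $w^*$-lower semicontinuous, so rotundity gives $\sup_{Z_k}p\to0$. Take $\Theta$ from Lemma 2 and $\Psi$ from Lemma 3. Then
$$\Psi(f'(y)-f'(x))\le\Delta(x,f'(y))\qquad(x,y\in N).\tag{6}$$
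This is clear if the right side exceeds $\frac12$. If it lies in $(2^{-k-1},2^{-k}]$, then the argument of $\Psi$ belongs to $Z_k$. If it is zero, the argument belongs to every $Z_k$.

We use a dual form of the envelope formula of [9]:
$$G(v)=\sup_{x\in N}\big[\langle x,v\rangle-f(x)+\Psi(v-f'(x))\big],\qquad v\in K.$$
This functional is bounded, convex and $w^*$-lower semicontinuous. If $p(v-w)>\varepsilon$, then the value of each bracket at $(v+w)/2$ is at most $(G(v)+G(w)-\delta)/2$, where $\delta$ corresponds to $p$ and $\varepsilon$ for $\Psi$. Thus $G\in U(K)$.

For $v=f'(y)$, $y\in N$, the bracket equals $f^*(v)-\Delta(x,v)+\Psi(v-f'(x))$. By (6) this is at most $f^*(v)$, with equality for $x=y$. So $G=f^*$ on $P$. Finally, for $x\in N$ and $v\in K$,
$$G(v)\ge\langle x,v\rangle-f(x)=G(f'(x))+\langle x,v-f'(x)\rangle .$$

(ii)⇒(i). Put $g(x)=\max_{v\in K}[\langle x,v\rangle-G(v)]$ for $x\in X$. This is a Lipschitz convex functional. Let $\|h\|\le1$, and let $\delta$ correspond for $G$ to $\varepsilon$ and to a test seminorm dominating $|\langle h,\cdot\rangle|$. For all $x\in X$ and all $t>0$ with $t\operatorname{diam}K\le\delta$,
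$$g(x+th)+g(x-th)-2g(x)\le\sup_{v,w\in K}[t\langle h,v-w\rangle-J_G(v,w)]\le\varepsilon t .$$
Hence $g$ is uniformly Gâteaux (Fréchet) differentiable on $X$. A point at which the maximum is attained is a subgradient of $g$, so $g'(X)\subset K$. For $x\in N$ the maximum is attained at $f'(x)$, which gives $g'(x)=f'(x)$ and $g(x)=f(x)$.

(i)⇒(iii). Let $\Delta_g$ be formed from $g$ as $\Delta$ is from $f$. By (2),
$$t\langle h,v-g'(x)\rangle\le\Delta_g(x,v)+\Delta_g(x+th,g'(x)).$$
So for each $p$ and $\varepsilon$ there is $\delta>0$ such that, for all $x\in X$,
$$\Delta_g(x,v)<\delta\ \Longrightarrow\ p(v-g'(x))\le\varepsilon.\tag{7}$$
By (1), $\Delta_g(x,f'(y))=\Delta(x,f'(y))$ for $x,y\in N$. This proves the rotundity.

The conjugate $g^*$ is convex, $w^*$-lower semicontinuous and bounded below by $-g(0)$. It is bounded above on $P$, since $g^*(f'(x))=\langle x,f'(x)\rangle-f(x)$, and therefore also on $K$. Let $v,w\in K$ and $J_{g^*}(v,w)<\delta/2$. By the definition of the conjugate there is $x$ with $\Delta_g(x,\frac{v+w}2)<\delta/4$. Then
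$$\Delta_g(x,v)+\Delta_g(x,w)=J_{g^*}(v,w)+2\Delta_g\big(x,\tfrac{v+w}2\big)<\delta,$$
and (7) yields $p(v-w)\le2\varepsilon$. Thus $g^*|_K\in U(K)$, and Lemma 2 completes the proof.

**Corollary.** *Let $M$ be bounded, and let $f$ be strictly uniformly Gâteaux (uniformly Fréchet) differentiable on $M$. Then $f$ has a continuous convex extension which is uniformly Gâteaux (Fréchet) differentiable on $X$ if and only if the $w^*$-closure of $f'(M)$ is uniform Eberlein ($f'(M)$ is relatively super weakly compact). The extension can then be chosen with the same Lipschitz constant as $f$. It always exists if $X$ has an equivalent uniformly Gâteaux smooth norm, for instance if $X$ is separable (if $X$ is superreflexive).*

**Proof.** By Theorem 2, $f'(M)$ is bounded and $f^*$ has the required rotundity. Apply Theorem 3 with $N=M$, and note that $\sup_{v\in K}\|v\|=\sup_M\|f'\|$. The last assertion follows from (B) in the Gâteaux case, and from the superreflexivity of $X^*$ in the Fréchet case.

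**Example 5.** *The compactness conditions do not follow from the other hypotheses.* Let $\Gamma$ be infinite and let $M$ be the open unit ball of $\ell_1(\Gamma)$. Choose a family $(w_\gamma)_{\gamma\in\Gamma}$ in the unit ball of $\ell_\infty(\Gamma)$ in which every finitely supported rational element of this ball occurs infinitely often. Put
$$u_\gamma=e_\gamma^*+\tfrac1{10}w_\gamma,\qquad f(x)=\sum_{\gamma\in\Gamma}\big(\langle x,u_\gamma\rangle-\tfrac7{10}\big)_+^2\quad(x\in M).$$
The term with index $\gamma$ vanishes unless $x_\gamma>\frac35$. So at most one term is nonzero in a neighbourhood of any point, and $f$ is convex with Lipschitz derivative.

At a suitable multiple of $e_\gamma$ we have $\langle x,u_\gamma\rangle=\frac45$ and $f'(x)=\frac15u_\gamma$. Hence the $w^*$-closure of $f'(M)$ contains the ball of radius $\frac1{50}$ of $\ell_\infty(\Gamma)$. This ball is not weakly compact, and for uncountable $\Gamma$ it is not an Eberlein compact in the weak* topology. By the Corollary, for countable $\Gamma$ the functional $f$ has a uniformly Gâteaux differentiable convex extension to $\ell_1(\Gamma)$, but no uniformly Fréchet differentiable one. For uncountable $\Gamma$ it has neither.
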